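# Size of sigmoid and Gaussian networks for exact learning: a bounded loss of weights per hidden unit

Claude

*Autonomous unpublished manuscript*

## Abstract

This article bounds the size of a network with one hidden layer which can learn every real target on $N_P$ given examples, from $\mathbb R^{N_I}$ to $\mathbb R^{N_S}$. Counting weights shows that $N_PN_S/(N_I+N_S)$ hidden units are necessary. For a class of transfer functions containing the logistic function, tanh and the Gaussian, we prove that
$$\Big(1+\frac{3}{N_I+N_S-1}\Big)\Big\lceil\frac{N_P}{N_I+N_S-1}\Big\rceil N_S+2N_S+1$$
units are sufficient. Apart from $O(N_S)$ units, at most four weights per unit are therefore lost on average. The bound holds in all dimensions, for every set of $N_P\ge N_I$ inputs satisfying an explicit condition of general position. This condition is stronger than the linear independence of any $N_I$ inputs, and is met by almost every set. Under the same condition, for one output and an odd transfer function with rapidly decaying derivative, such as tanh, $\lceil N_P/N_I\rceil$ units are sufficient.

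## 1 RELATED WORKS

Baum [1] showed that $\lceil N_P/N_I\rceil$ threshold units realize every dichotomy of points in general position. For real targets and a scalar input, Sontag [9] interpolated about two examples per sigmoid unit with bias. Our starting point is the theorem of Elisseeff and Paugam-Moisy [4] for real targets in any dimension: $\lceil N_PN_S/(N_I+N_S)\rceil$ hidden units are necessary and $2\lceil N_P/(N_I+N_S)\rceil N_S$ are sufficient.

Later works cover other transfer functions but keep a multiplicative gap. For one output, Bubeck et al. [3] use $4\lceil N_P/N_I\rceil$ ReLU units. Madden and Thrampoulidis [7], following Zhang et al. [10], use $2\lceil N_P/N_I\rceil$ units for generic inputs and functions which are analytic and non-polynomial near a point. Montanari and Zhong [8] treat random inputs up to logarithmic factors, and Madden [6] treats deeper networks. In [4, 7, 10] the factor 2 comes from subtracting two copies of a network whose Jacobian has full rank.

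We do not duplicate the network. One output is learned by means of the Borsuk–Ulam theorem [2], whose use for solving finitely many linear conditions is classical (see Hobby and Rice [5]). The units found in this way are then reused for the other outputs. We also borrow three known devices: hyperplanes through chosen examples [1], differences of two neighbouring units [1, 3], and the rescaling of small targets by linear output units [4].

Section 2 fixes the model. Section 3 states and proves the theorem. The last two sections examine its sharpness and its consequences.

## 2 THE NETWORK AND ITS LEARNING SET

### 2.1 ARCHITECTURE AND NOTATIONS

As in [4], the network has $N_I$ inputs, $N_H$ hidden units with transfer function $f$ and no bias, and $N_S$ linear outputs. In the proofs we write $n=N_P$, $d=N_I$, $s=N_S$. The inputs $x_1,\dots,x_n\in\mathbb R^d$ are fixed, with $n\ge d$. A hidden unit with input weights $w$ produces the *hidden vector*
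$$\varphi(w)=\big(f(w\cdot x_1),\dots,f(w\cdot x_n)\big)^T\in\mathbb R^n .$$
With output weights $v_h\in\mathbb R^s$, the output matrix is
$$g(W)=\sum_{h=1}^{N_H}\varphi(w_h)\,v_h^T\in\mathbb R^{n\times s}.$$
We say that $N_H$ units are *sufficient* if $g$ is onto, that is, if every target matrix is learned exactly.

The canonical basis of $\mathbb R^n$ is $(e_p)$. For a set $A$ of indices, $\mathbb R^A$ is the span of the $e_p$ with $p\in A$, and $M_A$ is the submatrix of $M$ with rows in $A$. A *$k$-minor* is the determinant of a $k\times k$ submatrix.

### 2.2 THE LEARNING SET SEEN FROM A DIRECTION

A vector $u\ne0$ sorts the examples into *levels*. The level $L_0$, possibly empty, is $\{p:u\cdot x_p=0\}$. The levels $L_1,L_2,\dots$ are the sets on which $|u\cdot x_p|$ takes its successive non-zero values, in increasing order. Put $\theta_0=|L_0|$ and $\theta_l=|L_l|-1$ for $l\ge1$. The *number of ties* of $u$ is $\sum_l\theta_l$. It equals $n$ minus the number of distinct non-zero values of $|u\cdot x_p|$.

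**Definition 1** *The inputs are in general position if no $u\ne0$ has more than $N_I-1$ ties.*

This condition does not involve $f$. We use two of its consequences.

**(P1)** *Any $d$ inputs are linearly independent, and some direction has no tie.* Indeed, a non-zero vector orthogonal to $d$ inputs would have at least $d$ ties. No input is zero, and no two are equal or opposite (for $d=1$ this is the definition). Hence the vectors having a tie lie in finitely many hyperplanes.

**(P2)** *General position is preserved by adding any input outside finitely many affine hyperplanes.* The ties of $u$ are expressed by one of finitely many systems of equations $u\cdot x_p=0$, $u\cdot(x_p\pm x_{p'})=0$. A system expressing $d-1$ ties has only a line of solutions. Otherwise a non-zero solution would also be orthogonal to the inputs of $L_1$, and would have at least $d$ ties. So finitely many directions have $d-1$ ties, and it is enough that the new input creates no tie for these.

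By (P2), almost every input set is in general position, and we may add artificial examples whenever this is convenient.

For a non-empty set $C$ of at most $d-1$ indices, (P1) provides a vector $\xi_C$ orthogonal to the inputs of $C$ and to no other input. It also provides dual vectors $x_p^*$, $p\in C$, such that $x_p^*\cdot x_p=1$ and $x_p^*\cdot x_{p'}=0$ for the other $p'\in C$.

## 3 FUNDAMENTAL RESULT

### 3.1 A CRITERION FOR EXACT LEARNING

Let $J$ be a set of indices, and consider a box $\{Z\in\mathbb R^{J\times k}:|Z_{pi}|\le\eta_p\}$ with all $\eta_p>0$. A *family* is a network with $k$ outputs whose weights depend continuously on $Z$ in this box. We denote it by its output matrix $M(Z)$. A hidden unit is *fixed* if its input weights do not depend on $Z$. The family *controls* $J$ if
$$|M(Z)_{pi}-Z_{pi}|<\eta_p\qquad\text{for all } Z,\ p\in J,\ i\le k .$$
By compactness, this property survives small uniform perturbations of $M$.

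**Lemma 1** *If a family controls $J$, then every target $T\in\mathbb R^{J\times k}$ is learned exactly on $J$ by one of its networks, after rescaling of the output weights.*

*Proof.* For small $\varepsilon>0$, the continuous map $Z\mapsto Z-M(Z)_J+\varepsilon T$ sends the box into itself. By Brouwer's theorem it has a fixed point, where $M(Z)_J=\varepsilon T$. Divide the output weights by $\varepsilon$. ∎

### 3.2 TRANSFER FUNCTIONS AND THEOREM

**Definition 2** *Following [4], an $\mathcal H$-function is a $C^1$ function with finite limits at $\pm\infty$, such that $f'(t)\neq0$ for large $|t|$, and $f'(at)/f'(t)\to0$ as $t\to\pm\infty$ whenever $|a|>1$.*

*An **exponential sigmoid** is a $C^1$ function such that $f-f(0)$ is odd, $f'>0$, and $e^{\lambda t}f'(t)$ has a finite positive limit at $+\infty$ for some $\lambda>0$.*

*A **bell** is an even, positive $\mathcal H$-function which tends to $0$ at infinity.*

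Exponential sigmoids are $\mathcal H$-functions, and they include tanh and the logistic function. The Gaussian is a bell.

**Theorem 1** *Consider $N_P\ge N_I$ inputs in general position, and let $f$ be an exponential sigmoid or a bell. For exact learning of every target with $N_S$ outputs:*

**Lower Bound** $\quad N_H\ge\max\left\{\left\lceil\dfrac{N_PN_S}{N_I+N_S}\right\rceil,\ \min(N_P,N_S)\right\}$ *is necessary.*

**Upper Bound** $\quad$ *Some* $N_H\le\left(1+\dfrac{3}{N_I+N_S-1}\right)\left\lceil\dfrac{N_P}{N_I+N_S-1}\right\rceil N_S+2N_S+1$ *is sufficient.*

*Two cases admit sharper statements.*

*(i) If $N_S=1$, then $\lceil N_P/N_I\rceil$ units are sufficient for any odd $\mathcal H$-function.*

*(ii) If $f$ is a bell and $N_I\ge2$, then $\left\lceil\frac{N_P}{N_I+N_S-2}\right\rceil N_S+N_S$ units are sufficient. Here it is enough that any $N_I$ inputs be linearly independent.*

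The lower bound is not new. Its first term is that of [4]: the map $g$ is $C^1$, so its image has measure zero if $N_H(d+s)<ns$. The second term holds because $g(W)$ has rank at most $N_H$.

### 3.3 PROOF OF THE UPPER BOUND

A network with transfer function $f-f(0)$ is simulated by a network with transfer function $f$ and one more unit, of weights $w=0$. This accounts for the final $+1$ in the bound. From now on, $f$ is an odd $\mathcal H$-function or a bell.

#### 3.3.1 Hidden units with large weights

A sequence $w_\nu$ *escapes in direction* $u$ if $|w_\nu|\to\infty$ and $w_\nu/|w_\nu|\to u$. Let $E$ be a subspace of $\mathbb R^n$, and assume that $u$ has fewer than $\operatorname{codim}E$ ties. Put $f_\infty=f(+\infty)$ and $\sigma=(\operatorname{sgn}(u\cdot x_p))_p\in\{0,\pm1\}^n$. Define
$$E_{-1}=E,\qquad E_0=E+\mathbb R f_\infty\sigma+\mathbb R^{L_0},\qquad E_l=E_{l-1}+\mathbb R^{L_l}\quad(l\ge1).$$
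Step $l$ raises the dimension by at most $\theta_l+1$, and the chain ends at $\mathbb R^n$. Since $\sum\theta_l<\operatorname{codim}E$, some step raises it by exactly $\theta_l+1$. Let $l^*$ be the first such step, and put
$$E^+=E_{l^*},\qquad U=L_0\cup\dots\cup L_{l^*}.$$
Then
$$\dim E^+-\dim E\le1+\theta_0+\dots+\theta_{l^*}.\tag{1}$$
In general position, the right-hand side is at most $d$.

**Lemma 2** *Let $w_\nu$ escape in direction $u$. Let $z_{1,\nu},\dots,z_{i,\nu}$, with $i\ge0$, converge to vectors which are linearly independent modulo $E^+$. Then, for large $\nu$, the vectors $z_{1,\nu},\dots,z_{i,\nu},\varphi(w_\nu)$ are linearly independent modulo $E$.*

*Proof.* For large $t$, the function $\psi(t)=|f(t)-f_\infty|$ is positive and decreasing. By l'Hôpital's rule, $\psi(at)/\psi(t)\to0$ for $a>1$. For large $\nu$,
$$\varphi(w_\nu)\equiv f_\infty\sigma+\sum_{p\notin L_0}\pm\psi(|w_\nu\cdot x_p|)\,e_p\pmod{\mathbb R^{L_0}} .$$
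The coefficients in the sum tend to $0$, and each is negligible compared with those of lower levels. We claim that
$$\operatorname{dist}(\varphi(w_\nu),E)>0\quad\text{and}\quad\operatorname{dist}(\varphi(w_\nu),E^+)=o\big(\operatorname{dist}(\varphi(w_\nu),E)\big).$$

If $l^*=0$, then $f_\infty\sigma\notin E+\mathbb R^{L_0}$. The distance to $E$ is thus bounded below, while the distance to $E^+$ tends to $0$.

If $l^*\ge1$, the vectors $e_p$, $p\in L_{l^*}$, are independent modulo $E_{l^*-1}$. The distance to $E_{l^*-1}$, hence also to $E$, is then at least a positive constant times the largest coefficient of level $l^*$. Only higher levels contribute to the distance to $E^+$. This proves the claim.

Normalize the class of $\varphi(w_\nu)$ in $\mathbb R^n/E$. By the claim, its limit points are unit vectors of $E^+/E$. Each of them forms an independent family with the limits of the $z_{j,\nu}$, and independence is an open condition. ∎

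**Lemma 3** *Let $1\le k\le n$. There is an $n\times k$ matrix $G$ whose columns are hidden vectors and whose $k$-minors are all non-zero. Its first column can be taken outside any given finite union of proper subspaces.*

*Proof.* Take $u$ without ties. By Lemma 2 with $i=0$, the vector $\varphi(Ru)$ lies outside any given proper subspace when $R$ is large. Choose the columns in turn, so that all $j$-minors of the first $j$ columns are non-zero. This is possible because each of these minors is a non-zero linear form in the $j$-th column. ∎

With $k=n$, we see that $n$ units are always sufficient. This proves the upper bound for $d=1$.

#### 3.3.2 Case of one output unit

Let $f$ be an odd $\mathcal H$-function. Let $\mathcal E$ be the finite set of subspaces spanned by vectors of $\{0,\pm1\}^n$. It is stable under $E\mapsto E^+$. Fix a vector $y$ which lies in no proper subspace belonging to $\mathcal E$. This vector will only matter in Section 3.3.4.

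**Lemma 4** *There are radii $R_1,R_2,\dots$ such that, for all $j\ge0$, all $E\in\mathcal E$ and all $w_1,\dots,w_j$ with $|w_i|=R_i$:*

*(a) if $\operatorname{codim}E\ge jd$, then $\varphi(w_1),\dots,\varphi(w_j)$ are independent modulo $E$;*

*(b) if $\operatorname{codim}E>jd$, then $y,\varphi(w_1),\dots,\varphi(w_j)$ are independent modulo $E$.*

*Once $R_1,\dots,R_{j-1}$ are chosen, every large enough $R_j$ is suitable.*

*Proof.* The case $j=0$ is clear. Suppose that (a) fails at step $j$ for a sequence of radii $R_j\to\infty$. Along a subsequence of counterexamples, $E$ is constant, $w_1,\dots,w_{j-1}$ converge on their spheres, and $w_j$ escapes in some direction $u$. By (1), $\operatorname{codim}E^+\ge(j-1)d$. By induction, the limits of $\varphi(w_1),\dots,\varphi(w_{j-1})$ are independent modulo $E^+$. Lemma 2 gives a contradiction. The proof of (b) is identical, with strict inequalities and with $y$ added to the list. ∎

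*Proof of (i).* Add examples so that $n=qd$, with $q=\lceil N_P/d\rceil$. Let $t\in\mathbb R^n$ be a non-zero target. On the unit sphere $S^{n-1}$ of $(\mathbb R^d)^q$, define
$$\Phi(z_1,\dots,z_q)=\sum_{j=1}^q|z_j|\;\varphi\big(R_jz_j/|z_j|\big),$$
where the terms with $z_j=0$ are zero. This map is continuous and odd. It never vanishes, by (a) with $E=0$.

The Borsuk–Ulam theorem [2] states that a continuous odd map from $S^{n-1}$ to $\mathbb R^{n-1}$ has a zero. Apply it to $\Phi$ followed by the projection onto $\mathbb R^n/\mathbb Rt$. Some value of $\Phi$ is then a non-zero multiple of $t$. Therefore
$$t\in\operatorname{span}\big(\varphi(w_1),\dots,\varphi(w_q)\big)\quad\text{for some }w_j\text{ with }|w_j|=R_j.\tag{2}$$
∎

#### 3.3.3 Case of several output units: learning one block

In this section and the next, $d\ge2$ and $f$ is an odd exponential sigmoid. After rescaling the weights, we may take $\lambda=1$. Then $e^{|t|}f'(t)$ stays between two positive constants on $\mathbb R$.

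A family with $k$ outputs which controls $J$ is *regular* if, for every $Z$, all $k$-minors of $M(Z)$ with rows outside $J$ are non-zero. The matrix $G$ of Lemma 3 is a regular family controlling $\emptyset$. The next lemma brings $d+k-1$ more examples under control. It uses $k$ free units, and one unit whose input weights are imposed.

**Lemma 5** *Let $M$ be a regular family controlling $J$, and let $M_\nu$ be families on the same box which converge uniformly to $M$. Let $w_\nu$ escape in direction $u$. Let $C$ and $P$ be sets of $d-1$ and $k$ indices. Assume that, for the levels of $u$:*

- *every index of $C$ is strictly lower than every index of $P$;*
- *every index of $P$ is strictly lower than every index of $J$;*
- *the lowest level meeting $P$, and all higher levels, are singletons.*

*Then, for infinitely many $\nu$, one can add to $M_\nu$ the fixed unit $w_\nu$ and $k$ other units, so as to obtain a regular family controlling $J\cup C\cup P$.*

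*Proof.* **Normalization.** Put $b_{p,\nu}=w_\nu\cdot x_p$ and $\epsilon_p=f'(b_{p,\nu})$. Then
$$\epsilon_{p'}/\epsilon_p\to0\quad\text{whenever $p'$ is in a higher level than $p$.}\tag{3}$$
Pass to a subsequence along which each $b_{p,\nu}$ has a limit $b_p\in[-\infty,+\infty]$. The functions
$$h_{p,\nu}(t)=\big(f(b_{p,\nu}+t)-f(b_{p,\nu})\big)/\epsilon_p$$
converge, together with their derivatives, uniformly on bounded sets. The limit $h_p(t)$ is
$$\frac{f(b_p+t)-f(b_p)}{f'(b_p)},\qquad 1-e^{-t},\qquad\text{or}\qquad e^t-1,$$
according as $b_p$ is finite, $+\infty$ or $-\infty$. In all cases $h_p(0)=0$ and $h_p'>0$.

**Choice of the free units.** Put $\alpha_p=\xi_C\cdot x_p$. The vector $\xi_C$ already has $d-1$ ties on $C$, so the numbers $|\alpha_p|$, $p\notin C$, are non-zero and distinct. For $p\notin C$, as $\tau\to+\infty$,
$$h_p(\tau\alpha_p)=A_p+B_pe^{\beta_p\tau}(1+o(1)),\qquad B_p\ne0,\quad\beta_p=\pm|\alpha_p| .$$
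The exponents $\beta_p$ are distinct and non-zero, so these functions of $\tau$ are linearly independent. More precisely, any non-trivial combination of them has a dominant term, and does not vanish for large $\tau$. Choosing columns in turn as in Lemma 3, we find $\tau_1,\dots,\tau_k$ such that all $k$-minors of
$$K=\big(h_p(\tau_j\alpha_p)\big)_{p\notin C,\ j\le k}$$
are non-zero.

For $\Omega\in[-1,1]^{C\times k}$, let $\Delta$ be the $n\times k$ matrix whose $j$-th column is
$$\varphi\Big(w_\nu+\tau_j\xi_C+\sum_{c\in C}\Omega_{cj}x_c^*\Big)-\varphi(w_\nu).$$
For any $k\times k$ matrix $V$, the product $\Delta V$ is computed by the unit $w_\nu$ and $k$ other units. Write $\Delta=\operatorname{diag}(\epsilon_p)\,K_\nu(\Omega)$. For $c\in C$ we have $K_\nu(\Omega)_{cj}=h_{c,\nu}(\Omega_{cj})$. The remaining rows of $K_\nu(\Omega)$ tend to $K$ when $\nu\to\infty$ and $\Omega\to0$.

**Exact values on $C\cup P$.** Enlarge the box with variables $Z'\in[-\eta,\eta]^{(C\cup P)\times k}$. Complete $Z'$ with zero rows, and put $Y=Z'-M_\nu(Z)$. Since $M$ is regular, we can fix $\eta>0$ so that, for large $\nu$, the $k$-minors of $Y$ with rows outside $J$ are bounded away from $0$. In particular, $Y$ and $Y_P^{-1}$ are bounded. All limits below are uniform in $(Z,Z')$.

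We choose $\Omega$ so that $\Delta_C=Y_CY_P^{-1}\Delta_P$, that is,
$$\Omega_{cj}=h_{c,\nu}^{-1}\Big(\sum_{p\in P}(Y_CY_P^{-1})_{cp}\,\frac{\epsilon_p}{\epsilon_c}\,K_\nu(\Omega)_{pj}\Big).\tag{4}$$
By (3), the sum and its derivatives with respect to $\Omega$ tend to $0$. The functions $h_{c,\nu}^{-1}$ vanish at $0$ and are uniformly Lipschitz on a fixed neighbourhood of $0$. For large $\nu$, the right-hand side of (4) is therefore a contraction of the cube. Its fixed point depends continuously on $(Z,Z')$ and tends to $0$.

Consequently $K_\nu(\Omega)_P\to K_P$, and $\Delta_P$ is invertible. Put
$$V=\Delta_P^{-1}Y_P,\qquad M'=M_\nu+\Delta V .$$
On the rows $C\cup P$ we have $\Delta V=Y$, hence $M'=Z'$.

**Control of $J$.** We have
$$\Delta_JV=\operatorname{diag}(\epsilon_p)_{p\in J}\;K_\nu(\Omega)_J\;K_\nu(\Omega)_P^{-1}\;\operatorname{diag}(\epsilon_p^{-1})_{p\in P}\;Y_P ,$$
which tends to $0$ by (3). Thus $M'$ controls $J\cup C\cup P$ for large $\nu$.

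**Regularity.** Let $Q$ be a set of $k$ indices outside $J\cup C\cup P$. Then $M'_Q=\Delta_QV-Y_Q$. The Schur complement formula and the Laplace expansion give
$$\pm\det\Delta_P\,\det M'_Q=\det\begin{pmatrix}\Delta_P&Y_P\\ \Delta_Q&Y_Q\end{pmatrix}=\sum_{S}\pm\Big(\prod_{p\in S}\epsilon_p\Big)\det K_\nu(\Omega)_S\,\det Y_{(P\cup Q)\setminus S},$$
where $S$ runs over the $k$-subsets of $P\cup Q$. All determinants in the sum are bounded, and bounded away from $0$.

Sort $P\cup Q$ by level. One of the first $k+1$ indices belongs to $P$, so the $(k+1)$-th index is alone in its level. The first $k$ indices are thus strictly lower than the others. By (3), the term in which $S$ consists of these $k$ indices dominates the sum. Hence $\det M'_Q\ne0$ for large $\nu$. ∎

Lemma 5 already gives a first bound. Put
$$r=\big\lceil N_P/(d+s-1)\big\rceil ,$$
and add examples so that $n=r(d+s-1)$. Take $k=s$ and a direction $u$ without ties. Cut the examples, sorted by level, into $r$ consecutive blocks of equal size. Starting from $G$, apply Lemma 5 to each block, from the highest to the lowest, with $M_\nu=M$ and $w_\nu=\nu u$. By Lemma 1,
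$$s+(s+1)r=\Big(1+\frac1s\Big)rs+s\quad\text{units are sufficient.}\tag{5}$$

#### 3.3.4 Case of several output units: reusing the imposed units

In (5), the input weights of the $r$ imposed units are wasted. We now take as imposed units those which learn the last output in (2). Their directions cannot be chosen, so we must prove that they satisfy the hypotheses of Lemma 5. The reason is that learning $y$ forces each of them to spend all its ties on its lowest levels.

Let $s\ge2$ and $k=s-1$. Fix $G$ as in Lemma 3 and $y$ as in Lemma 4. For $E\in\mathcal E$, put
$$X(E)=\{p:e_p\notin E\},\qquad\rho(E)=|X(E)|-\operatorname{codim}E\ \ge0 .$$

**Lemma 6** *The radii of Lemma 4 can be chosen so that the following also holds for all $j\ge0$. Let $E\in\mathcal E$ have codimension $jd$. Let $|w_i|=R_i$ for $i\le j$, and assume that $y,\varphi(w_1),\dots,\varphi(w_j)$ are dependent modulo $E$. Let $I\subset X(E)$ and an integer $m\ge0$ satisfy*
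$$|I|\ge m(d+k)+\rho(E).$$
*Then some set $J\subset I$ of $m(d+k-1)$ indices is controlled by a regular family made of the $k$ units of $G$, the fixed units $w_1,\dots,w_j$, and $mk$ other units.*

*Proof.* If $m=0$, use $G$ and give zero output weights to the $w_i$. This covers $j=0$, where $X(E)$ is empty.

Assume that the statement holds at step $j-1$, and fails at step $j$ for a sequence of radii $R_j\to\infty$. Along a subsequence of counterexamples $(w_{1,\nu},\dots,w_{j,\nu})$, the objects $E$, $I$ and $m\ge1$ are constant, $w_{i,\nu}\to w_i$ for $i<j$, and $w_{j,\nu}$ escapes in a direction $u$. Define $E^+$ and $U$ as in Section 3.3.1.

**All ties lie in $U$.** By Lemma 2, the vectors $y,\varphi(w_1),\dots,\varphi(w_{j-1})$ are dependent modulo $E^+$. Lemma 4(b) then gives $\operatorname{codim}E^+\le(j-1)d$. Comparing with (1), we obtain
$$\operatorname{codim}E^+=(j-1)d,\qquad\theta_0+\dots+\theta_{l^*}=d-1 .$$
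By general position, every level above $l^*$ is a singleton.

**Choice of the block.** The space $E^+$ is spanned by $E$, by $f_\infty\sigma$, and by the $e_p$ with $p\in U\cap X(E)$. Since $\dim E^+-\dim E=d$, we can pick a set $C_0\subset U\cap X(E)$ of $d-1$ indices. The set $X(E^+)$ is contained in $X(E)$ and is disjoint from $U$. Put $I'=I\cap(C_0\cup X(E^+))$. Then
$$|I\setminus I'|\le|X(E)|-|X(E^+)|-(d-1)=\rho(E)-\rho(E^+)+1 ,$$
and therefore
$$|I'|\ge(d+k-1)+(m-1)(d+k)+\rho(E^+).$$
Sort $I'$ by level. Let $C$ consist of its first $d-1$ indices, $P$ of the next $k$, and $I^+$ of the rest. At most $d-1$ indices of $I'$ lie in $U$, and they come first. Hence $P$ and $I^+$ lie above level $l^*$, and
$$I^+\subset X(E^+),\qquad|I^+|\ge(m-1)(d+k)+\rho(E^+).$$

**Induction.** Apply step $j-1$ to $E^+$, $I^+$, $m-1$ and $w_1,\dots,w_{j-1}$. We obtain a regular family $M$ controlling a set $J\subset I^+$ of $(m-1)(d+k-1)$ indices. Replacing its fixed units $w_i$ by $w_{i,\nu}$ gives families $M_\nu$ which converge uniformly to $M$. The hypotheses of Lemma 5 hold for $C$, $P$, $J$ and the sequence $w_{j,\nu}$. The required family therefore exists for infinitely many $\nu$, which is a contradiction. ∎

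Lemma 6 leaves out one example per block. These examples are recovered as follows.

**Lemma 7** *Suppose that a family with $k$ outputs controls $J$, and let $C$ be a set of at most $d-1$ other indices. Adding $k+1$ units gives a family which controls $J\cup C$.*

*Proof.* Introduce $Z'\in[-1,1]^{C\times k}$ and put $Y=Z'-M(Z)_C$. Fix $\delta>0$ so small that all entries of $\delta Y$ stay in a compact part of the range of $f$. Add to the $j$-th output the vector
$$\frac1\delta\Big[\varphi\Big(R\xi_C+\sum_{c\in C}f^{-1}(\delta Y_{cj})\,x_c^*\Big)-\varphi(R\xi_C)\Big].$$
Its component at $c\in C$ is $Y_{cj}$. Its other components tend uniformly to $0$ as $R\to\infty$. ∎

*Proof of the upper bound for exponential sigmoids.* The cases $d=1$ and $s=1$ have been treated. Otherwise, complete the learning set into a set $I$ of $r(d+k)$ examples. Then add further examples so that $n=qd$, with $q=r+\lceil rk/d\rceil$.

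By Lemma 3, choose $G$ so that its first column $\gamma$ lies in no proper subspace belonging to $\mathcal E$. Let $t$ be the target of the last output. For all but finitely many reals $\mu$, the vector $y=t+\mu\gamma$ has the same property as $\gamma$. Fix such a $y$, and choose the radii by Lemma 6.

By (2) applied to $y$, there are $w_1,\dots,w_q$, with $|w_j|=R_j$, whose hidden vectors have $y$ in their span. These units and the first unit of $G$ learn the last output $t=y-\mu\gamma$.

For the first $k$ outputs, apply Lemma 6 with $E=0$, $j=q$ and $m=r$, noting that $\rho(0)=0$. With $rk$ more units, we control all of $I$ except $r$ examples. We then apply Lemma 7 $\lceil r/(d-1)\rceil$ times, and conclude by Lemma 1. The number of hidden units is
$$q+k+rk+s\Big\lceil\frac r{d-1}\Big\rceil=rs+k+\Big\lceil\frac{rk}d\Big\rceil+s\Big\lceil\frac r{d-1}\Big\rceil\le\Big(1+\frac2{d-1}\Big)rs+2s .\tag{6}$$
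Finally,
$$\min\Big(\frac1s,\frac2{d-1}\Big)\le\frac3{d+s-1},$$
so the better of (5) and (6) gives the announced bound. ∎

#### 3.3.5 Case of a bell

*Proof of (ii).* Suppose only that any $d$ inputs are independent, with $d\ge2$. A direction without ties still exists, so Lemma 3 applies. Add examples, keeping this independence, so that the set splits into $m=\lceil N_P/(d+s-2)\rceil$ blocks of size $d+s-2$. Take $G$ from Lemma 3, with $k=s$.

For a block $B$, consider the polyhedral cone $\{a\in\mathbb R^s:G_Ba\ge0\}$. It contains no line, since $G_B$ has rank $s$. Its interior is non-empty, since $f>0$. So it has $s$ linearly independent extreme rays $a_1,\dots,a_s$. Any $s$ rows of $G_B$ are independent. Hence $G_Ba_j$ vanishes on exactly $s-1$ rows, and is positive on the set $C_j$ of the $d-1$ other rows.

For $Y$ close to $G$, let $a_j(Y)$ be the orthogonal projection of $a_j$ onto the kernel of the same $s-1$ rows of $Y$. These vectors depend continuously on $Y$ and remain independent. The vector $z_j=Y_Ba_j(Y)$ is positive on $C_j$ and zero on the rest of $B$, and
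$$Y_B=[z_1,\dots,z_s]\,[a_1(Y),\dots,a_s(Y)]^{-1}.\tag{7}$$

Extend $z_j$ by zero outside $B$. The restriction of $f$ to some half-line $[t_0,\infty)$ has a continuous inverse $f^{-1}$, defined on $(0,f(t_0)]$. Scale the $a_j$ so that the positive entries of the $z_j$ lie in this interval. As $R\to\infty$,
$$\varphi\Big(R\xi_{C_j}+\sum_{c\in C_j}f^{-1}\big((z_j)_c\big)\,x_c^*\Big)\longrightarrow z_j ,$$
uniformly for $Y=G+Z$ with $Z$ in a small box.

Use these $s$ units for each block, with the output weights given by (7), and subtract $G$. The output matrix tends uniformly to $Z$. For large $R$, this family of $ms+s$ units controls all the examples, and Lemma 1 applies. ∎

Since $m\le1+\big(1+\frac2{d+s-1}\big)r$, statement (ii) implies the upper bound for bells. Theorem 1 is proved.

## 4 DISCUSSION

For $N_I+N_S\ge5$, Theorem 1 shows that the least sufficient number of hidden units satisfies
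$$\frac{N_PN_S}{N_I+N_S}\ \le\ N_H\ \le\ \frac{N_PN_S}{N_I+N_S-4}+4N_S+1 .\tag{8}$$
The constant $4$ in the denominator becomes $2$ for bells, and $1$ for a sigmoid with a single output. Neither kind of error term can be removed from a statement valid in all dimensions for our class of functions.

First, the constant in the denominator cannot be less than $1$. Take $N_I=1$, and recall that a non-zero combination of $m$ real exponentials has at most $m-1$ real zeros. With the Gaussian, each output is a combination of $N_H$ exponentials in $x^2$. With the exponential sigmoid $\operatorname{sgn}(t)(1-e^{-|t|})$, each output is, up to the sign of $x$, a combination of $N_H+1$ exponentials in $|x|$ which vanishes at $0$. In both cases, an output which vanishes on exactly $N_P-1$ examples requires
$$N_H\ge N_P=\frac{N_PN_S}{N_I+N_S-1}.$$
Second, for $N_P=N_I=N_S$, the rank bound exceeds the count of weights by $N_S/2$. An additive term of order $N_S$ is thus needed. These examples do not determine the best constant for a given $N_I\ge2$, and we leave that question open.

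Our hypotheses are narrower than those of [4] and [7] as regards the transfer function. We prove nothing for asymmetric $\mathcal H$-functions. For an odd $\mathcal H$-function which is not an exponential sigmoid, several outputs are only covered by the bound $N_S\lceil N_P/N_I\rceil$, which follows from (i).

On the other hand, $f$ need not be analytic, and the exceptional input sets are described by Definition 1, independently of $f$. In [7], they are the zeros of an analytic function which depends on $f$. Note that Definition 1 excludes inputs with a constant coordinate when $N_P>N_I$. Networks with hidden biases are nevertheless covered, by setting the biases to zero. Their lower bound has denominator $N_I+N_S+1$.

## 5 CONCLUSION

For exponential sigmoids and bells, and for inputs in general position, the factor 2 of [4] is replaced by a loss of at most four weights per hidden unit on average, plus $O(N_S)$ units.

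For one output and an odd $\mathcal H$-function, the two bounds differ by at most one unit as long as $N_P\le N_I(N_I+1)$. They give the exact size $m$ whenever $(m-1)(N_I+1)<N_P\le mN_I$. For instance, learning every real target on $60\,000$ inputs in general position in dimension $784$ requires exactly $77$ tanh units, where the bounds of [4, 7] give $154$. With $N_P=10^6$, $N_I=1000$ and $N_S=100$, the minimal size lies between $90\,910$ and $91\,449$, where [4] gives $182\,000$.

These are statements about representation. The proof uses weights of very different magnitudes and two topological existence theorems. It provides neither a bound on the weights nor a learning algorithm.
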